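# Learning Kronecker Product Graphs From Dependent Data Without a Separable Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact recovery of the row and column conditional independence graphs of a stationary Gaussian time series of $p\times q$ matrices. High-dimensional guarantees have relied on edge weights that are shared across rows and columns, usually through a Kronecker-decomposable power spectral density (PSD). We assume no such sharing: every node and every edge may have its own unknown dynamics. For bounded degrees, a well-conditioned PSD of Hölder smoothness $\beta>0$, and edge strength $\kappa$, the minimax sample size is shown to be of exact order
$$\kappa^{-1/\beta}+\rho\,\kappa^{-2}+\sqrt\rho\,\kappa^{-2-1/(2\beta)},\qquad \rho\asymp\frac{\ln p}{q}+\frac{\ln q}{p}.$$
For autoregressions of order $L$ and small $\rho$, $3L+2$ consecutive observations suffice for any fixed degree, while $L+1$ never do. For i.i.d. data the threshold is therefore exactly two observations. The optimal estimator uses exhaustive search. We give a polynomial-time rule with the optimal rate when one of the two graphs is known, and a lower bound for low-degree polynomials when neither is.

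## I. Introduction

The conditional independence graph (CIG) of a stationary Gaussian vector series joins two components unless they are independent given all the others. Its missing edges are the entries of the inverse PSD that vanish at every frequency [2]. Learning a general sparse CIG requires a sample size that grows with the number of nodes [9], [20].

For a series of $p\times q$ matrices, Tugnait [1] models the CIG as a Kronecker product graph (KPG), built from one graph on the rows and one on the columns. He estimates it under the separable model
$$\mathbf S(f)=\bar{\mathbf S}(f)\otimes\boldsymbol\Sigma. \tag{1}$$
This model assumes both that the graph factors and that the weights factor. The second assumption is much stronger. In the air-quality example of [1], it forces all monitoring sites to have the same dynamics up to scale, and [1] notes that its assumptions were not tested on those data.

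Our objective is to determine how much data is needed when the weights do not factor. There are two obstacles.

First, the number of unknowns is proportional to $pq$, so a short record estimates none of them consistently. Averaging over rows removes noise but leaves bias, as in the incidental parameter problem [24].

Second, to test one column edge we must condition on the correct neighbors in every row, and vice versa. Each graph seems to be needed to learn the other.

### A. Related Work

Separable models with i.i.d. observations are treated in [4]–[7], and a single matrix can then be enough [6]. The Kronecker sum model [8] also shares weights across rows and columns. For dependent data, [1] proves local Frobenius-norm bounds, treating the discrete Fourier transforms (DFTs) as independent and the PSD as locally constant.

Zorzi [3] proposed placing the Kronecker structure on the support alone, for autoregressions. As [1] observes, that work is low-dimensional and has no performance guarantees. We know of no later sample complexity result for this model.

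Results for vector or multi-attribute series [9], [10] need a growing sample size. Multitask methods [11]–[13] allow different weights on a common support, but their tasks are independent. Here the rows depend on one another through a second unknown graph, and the observations are dependent in time.

Several of our tools are borrowed. Selection by pairwise tests goes back to Le Cam and Birgé [14], and testing on the union of two candidate neighborhoods appears in [15]. Our statistic builds on the Stein–Haff identity [16] and on local polynomial modeling of frequency responses [17]. The random-sign prior is Ingster's [18], and the orbit count in Appendix C follows work on correlated random graphs [19].

### B. Contributions, Outline and Notation

Sec. II defines the model. Sec. III constructs an edge statistic that is nearly unbiased even when no parameter can be estimated. Sec. IV uses it to select both graphs together. Sec. V gives the minimax rate (Theorem 1), the threshold for autoregressions (Theorem 2), and the computational results (Theorem 3). All are finite-sample statements about the exact law of the data. Proofs are in three appendices.

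We write $\iota=\sqrt{-1}$ and $[p]=\{1,\dots,p\}$, and $*$ denotes complex conjugation. The norm $\|\cdot\|$ is the Euclidean or operator norm. The positive constants $c,C,c_0,\kappa_0,M_0$ depend only on the parameters $B,R,\beta,d$ introduced below, or on $B,L,d$ in Theorem 2. The values of $c$ and $C$ may change from line to line.

## II. System Model

We observe $\mathbf Z(0),\dots,\mathbf Z(n-1)$ from a zero-mean stationary Gaussian series in $\mathbb R^{p\times q}$, with $p,q\ge2$. The components of $\mathbf z(t)=\mathrm{vec}(\mathbf Z(t))$ are indexed by nodes $u=(i,j)$. Define
$$E\{\mathbf z(t+\tau)\mathbf z^\top(t)\}=\int_0^1\mathbf S(f)e^{\iota2\pi f\tau}df,\qquad \boldsymbol\Phi=\mathbf S^{-1},\qquad \theta_{uv}^2=\int_0^1|\Phi_{uv}(f)|^2df .$$
The CIG joins $u\ne v$ iff $\theta_{uv}>0$. For $i\neq i'$ and $j\ne j'$, put
$$\kappa_r^2(i,i')=\frac1q\sum_{j,j'}\theta^2_{(i,j),(i',j')},\qquad \kappa_c^2(j,j')=\frac1p\sum_{i,i'}\theta^2_{(i,j),(i',j')} ,$$
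where the sums include equal indices.

The *row graph* joins $i$ and $i'$ iff $\kappa_r(i,i')>0$, that is, iff the two rows are dependent given the other rows. The *column graph* is defined likewise. Let $\mathcal G^\diamond$ denote this pair of graphs.

For any pair $\mathcal G$ of row and column graphs, let $\mathcal N_{\mathcal G}(i,j)$ be the Cartesian product of the closed neighborhoods of $i$ and $j$. These sets are the closed neighborhoods of the KPG of $\mathcal G$. The KPG of $\mathcal G^\diamond$ is the smallest KPG containing the CIG. If the CIG is itself a KPG, as in [1], [3], then recovering $\mathcal G^\diamond$ recovers the whole CIG.

We assume the following.

- **(A1)** The eigenvalues of $\mathbf S(f)$ lie in $[1/B,B]$ for all $f$, where $B>1$.
- **(A2)** With $s=\lceil\beta\rceil-1$, we have $\|\mathbf S^{(r)}(f)\|\le R$ for $1\le r\le s$, and $\|\mathbf S^{(s)}(f)-\mathbf S^{(s)}(f')\|\le R|f-f'|^{\beta-s}$ for all real $f,f'$.
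- **(A3)** The row and column graphs have maximum degree at most $d$, where $d\ge1$.
- **(A4)** Every nonzero $\kappa_r(i,i')$ and $\kappa_c(j,j')$ is at least $\kappa$.

Under (1), assumption (A4) is the usual minimum edge strength condition, up to constants. In general it constrains only averages of squared weights.

For an error probability $0<\delta\le1/4$, set
$$\rho=\max\Big\{\frac{\ln(p/\delta)}q,\ \frac{\ln(q/\delta)}p\Big\}.$$

## III. A Local Frequency-Domain Statistic

Fix a nonzero real $C^\infty$ function $g$ supported in $(0,1/2)$. For an integer $M\ge M_0$, define tapers and weights by
$$g_0(t)=g(t/M),\qquad g_{r+1}(t)=M\big(g_r(t)-g_r(t-1)\big),\qquad \gamma_r=\frac1M\sum_tg_0(t)g_r(t).$$
Let $f_k=k/M$ for $0\le k<M$. We treat two adjacent segments of a scalar series $x$ as one complex segment, and take its tapered DFT:
$$\mathsf d_{r,\ell,k}[x]=\frac1{\sqrt M}\sum_{t=0}^{M-1}g_r(t)e^{-\iota2\pi f_kt}\big\{x(2\ell M+t)+\iota\,x(2\ell M+M+t)\big\}.$$

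A *window* for an ordered pair of distinct nodes $(u,v)$ is a set $W$ of at most $\Delta=2(d+1)^2$ nodes that contains $u$ and $v$. Put
$$K=(s+1)|W|,\qquad K_0=(s+1)\Delta,\qquad N=\lfloor n/(4K_0M)\rfloor .$$
For each time block $0\le b<2N$ and each $k$, form the $K\times K$ matrix $\mathbf Y$ with entries
$$Y_{\ell,(w,r)}=\mathsf d_{r,\,bK_0+\ell,\,k}[z_w],\qquad 0\le\ell<K,\quad w\in W,\quad 0\le r\le s .$$
Let $\mathrm{cof}_{\ell,(w,r)}$ denote the cofactors of $\mathbf Y$, and define
$$\xi_{uv}(b,k)=e^{-\|\mathbf Y\|_F^2}\sum_{\ell=0}^{K-1}\sum_{r=0}^s\gamma_r\,\mathrm{cof}_{\ell,(v,0)}\,\mathrm{cof}^{\,*}_{\ell,(u,r)} . \tag{2}$$
The higher tapers absorb spectral leakage. The cofactors cancel the other unknown filters at node $u$ without estimating them. The exponential factor makes the statistic Lipschitz and preserves this cancellation.

For a set $\mathcal P$ of ordered pairs, each with its own window, let
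$$F(\mathcal P)=\frac1M\,\mathrm{Re}\sum_{(u,v)\in\mathcal P}\sum_{k=0}^{M-1}\Big(\frac1N\sum_{b<N}\xi_{uv}(b,k)\Big)\Big(\frac1N\sum_{b\ge N}\xi_{uv}(b,k)\Big)^{*} . \tag{3}$$
This statistic measures $\theta^2(\mathcal P):=\sum_{(u,v)\in\mathcal P}\theta_{uv}^2$.

We call $\mathcal P$ *admissible* if the window of each $(u,v)\in\mathcal P$ contains all CIG neighbors of $u$, and no node lies in the windows of more than $\Delta^2$ pairs.

## IV. Graph Selection

### A. Tournament Estimator

A *candidate* $\mathcal G$ is a pair of row and column graphs of maximum degree at most $d$. If their edge sets are $\mathcal E_r$ and $\mathcal E_c$, its size is $|\mathcal G|=q|\mathcal E_r|+p|\mathcal E_c|$.

For two candidates, let $\mathcal H\setminus\mathcal G$ be the set of pairs $(u,v)$ with $v\in\mathcal N_{\mathcal H}(u)\setminus\mathcal N_{\mathcal G}(u)$. Give each such pair the window $\mathcal N_{\mathcal G}(u)\cup\mathcal N_{\mathcal H}(u)$. We say that $\mathcal H$ *beats* $\mathcal G$ if
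$$F(\mathcal H\setminus\mathcal G)-F(\mathcal G\setminus\mathcal H)>\lambda\,(|\mathcal H|-|\mathcal G|). \tag{4}$$
At most one candidate beats all others. The estimator returns it, or returns the empty graphs if there is none.

Only comparisons with $\mathcal G^\diamond$ matter for correctness. In each of them, every window contains the true neighborhood. This removes the second obstacle of Sec. I.

### B. Polynomial-Time Rules

*Rule 1 (row graph known).* Let $\mathcal N(i)$ be the closed neighborhood of row $i$, and let
$$\mathcal P_{jj'}=\{((i,j),(i',j')):i\in[p],\ i'\in\mathcal N(i)\}.$$
Use the windows $\mathcal N(i)\times(J\cup J'\cup\{j'\})$, where $J,J'$ range over sets of at most $d+1$ columns containing $j$. Join $j$ and $j'$ if $\max_J\min_{J'}F(\mathcal P_{jj'})>\lambda$.

*Rule 2 (no side information).* For a pair $(u,v)$, use the window $U\cup U'\cup\{v\}$, where $U,U'$ range over sets of at most $(d+1)^2$ nodes containing $u$. If $\max_U\min_{U'}F(\{(u,v)\})>\lambda$, join the rows of $u$ and $v$ when they differ, and join their columns when they differ.

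For fixed $d$ and $\beta$, both rules run in time polynomial in $n$, $p$ and $q$.

## V. Theoretical Analysis

Throughout, $0<\kappa\le\kappa_0$. An estimator *succeeds* on a class if it returns $\mathcal G^\diamond$ with probability at least $1-\delta$ for every member. Define
$$n_*(\rho)=\kappa^{-1/\beta}+\rho\,\kappa^{-2}+\sqrt\rho\,\kappa^{-2-1/(2\beta)} .$$

**Theorem 1.** Consider the class (A1)–(A4), with any $p,q\ge2$ and $\beta>0$.

(i) If $n\ge Cn_*(\rho)$, the tournament estimator succeeds for suitable $M\asymp\kappa^{-1/\beta}$ and $\lambda\asymp\kappa^2$.

(ii) If any estimator succeeds, then $n\ge c\,n_*(\rho)$. This remains true if the CIG is known to be a KPG. The first two terms of $n_*$ are necessary even under (1).

*Remark 1.* Fix $\kappa$ and $\delta$, and let $p,q\to\infty$ with $\ln p=o(q)$ and $\ln q=o(p)$. Then $n\asymp\kappa^{-1/\beta}$ observations are necessary and sufficient, with or without separability. By comparison, a general sparse graph on $pq$ nodes requires at least order $\kappa^{-2}\ln(pq)$ i.i.d. observations [20].

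For autoregressions, the required record length does not depend even on $\kappa$, $d$ or $B$.

**Theorem 2.** Replace (A2) by the assumption that $\boldsymbol\Phi(f)=\sum_{|\tau|\le L}\boldsymbol\Phi_\tau e^{-\iota2\pi f\tau}$, as for a vector autoregression of order $L\ge0$.

(i) If $n\ge3L+2$ and $\rho\le c\,\kappa^4/\ln^C(1/\kappa)$, a tournament estimator succeeds.

(ii) If $n\le L+1$, every estimator has worst-case error probability at least $0.4$, for all $p,q$.

(iii) For every $n$, success requires $\rho\le Cn^2\kappa^4$.

*Remark 2.* For $L=0$, two independent matrices determine both graphs once $\rho$ is small, and one matrix does not. This holds although a node may have $(d+1)^2-1$ neighbors, in which case regression on two observations leaves no residual. By (iii), the condition on $\rho$ in (i) is optimal for bounded $n$, up to the logarithmic factor.

**Theorem 3.** Consider the class (A1)–(A4).

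(i) With suitable $M$ and $\lambda$, Rule 1 succeeds if $n\ge Cn_*(\ln(q/\delta)/p)$, and Rule 2 succeeds if $n\ge Cn_*(\ln(pq/\delta))$. The first bound is minimax optimal when the row graph is known.

(ii) Let $p=q$ be even, let $n\ge\kappa^{-1/\beta}$, and let $D\ge1$ satisfy $\eta:=Dn^2\kappa^{4+1/\beta}\le c$. There is a prior on members of the class with nonempty graphs such that every polynomial $Q$ of degree at most $D$ in the data satisfies
$$|E_1Q-E_0Q|\le C\sqrt{\eta\,\mathrm{Var}_0(Q)} .$$
Here $E_1$ refers to the mixture under the prior, and $E_0$ to standard white noise.

*Remark 3.* Fix $\delta$, and suppose the last term of $n_*(\rho)$ dominates. At the minimax sample size, a polynomial then needs degree at least of order $p/\ln p$ merely to detect that edges exist. For polylogarithmic degree, the sample size of Rule 2 is necessary up to logarithms. Such bounds are standard evidence of computational hardness [21], but they do not prove it.

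## VI. Conclusions

Kronecker structure in the graph alone permits exact recovery from a bounded number of dependent observations. We found the minimax sample size up to constants, and the exact threshold for i.i.d. data.

The constants grow quickly with the degree, so the estimators establish statistical limits and are not tuned for practice. The optimal dependence on $d$ remains open. So does the exact threshold between $L+2$ and $3L+2$ when $L\ge1$.

## Appendix A. Technical Lemmas and Proof of Theorem 1

By (A1), the covariance matrix of any set of observed variables has eigenvalues in $[1/B,B]$. Differentiating $\boldsymbol\Phi=\mathbf S^{-1}$ shows that $\boldsymbol\Phi$ satisfies (A2) with $C$ in place of $R$.

We have $g_r(t)=g^{(r)}(t/M)+O(1/M)$. The derivatives of $g$ are linearly independent, as their Fourier transforms show. We may therefore choose $M_0$ so that, for $M\ge M_0$:

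- $g_0,\dots,g_{2s+1}$ are bounded by $C$ and vanish outside $\{0,\dots,M-1\}$;
- the Gram matrix $[M^{-1}\sum_tg_r(t)g_{r'}(t)]_{r,r'\le s}$ has eigenvalues in $[c,C]$.

Write $\hat g_r(\nu)=M^{-1/2}\sum_tg_r(t)e^{\iota2\pi\nu t}$.

**Lemma 1.** Let $A$ be an entry of $\mathbf S$ or $\boldsymbol\Phi$. For each $k$ there are coefficients $\alpha_0=A(f_k),\alpha_1,\dots,\alpha_s$ such that
$$\Big\|A(f_k+\cdot)\,\hat g_r-\sum_{j=0}^s\alpha_j\hat g_{r+j}\Big\|_{L^2[0,1]}\le CM^{-\beta},\qquad 0\le r\le s .$$

*Proof.* Put $\omega(\nu)=1-e^{\iota2\pi\nu}$, so that $\hat g_{r+j}=(M\omega)^j\hat g_r$.

Since $\omega(0)=0\ne\omega'(0)$, there is a polynomial $P$ of degree at most $s$, with bounded coefficients, such that $P\circ\omega$ and $A(f_k+\cdot)$ agree to order $s$ at zero. On $|\nu|\le1/2$ we have $|\omega(\nu)|\ge4|\nu|$. Taylor's theorem therefore gives
$$|A(f_k+\nu)-P(\omega(\nu))|\le C|\omega(\nu)|^\beta .$$
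The function $P(\omega)\hat g_r$ has the required form. Finally, $|M\omega|^{2\beta}\le1+|M\omega|^{2s+2}$, so
$$M^{2\beta}\int|\omega|^{2\beta}|\hat g_r|^2\le\int|\hat g_r|^2+\int|\hat g_{r+s+1}|^2\le C.\qquad\square$$

**Lemma 2.** Suppose $W$ contains all CIG neighbors of $u$. Then:

(i) $E\xi_{uv}(b,k)=a\,\Phi_{uv}(f_k)+O(M^{-\beta})$ for some $a=a(W,k)\in[c,C]$, and this mean does not depend on $b$.

(ii) $|\mathrm{Cov}(\xi_{uv}(b,k),\xi_{uv}(b',k))|\le CM^{-2\beta}$ for $b\ne b'$.

*Proof.* (i) The mean does not depend on $b$ by stationarity. Write the spectral representation as $\mathbf z(t)=\int e^{\iota2\pi ft}d\boldsymbol\zeta(f)$, and define the real Gaussian series
$$\mathbf e(t)=\int e^{\iota2\pi ft}\boldsymbol\Phi(f)\,d\boldsymbol\zeta(f).$$
Since $\boldsymbol\Phi\mathbf S=\mathbf I$,
$$E\{e_u(t)z_w(t')\}=1\{u=w,\ t=t'\}. \tag{5}$$
Let $X_\ell=\mathsf d_{0,\,bK_0+\ell,\,k}[e_u]$. By (5),
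$$E\{X_\ell Y_{\ell',(w,r)}\}=0,\qquad E\{X_\ell Y^*_{\ell',(w,r)}\}=2\gamma_r\,1\{\ell=\ell',\ w=u\}.$$
The first expectation vanishes because the contributions of the two segments cancel.

Set $\phi_\ell=\mathrm{cof}_{\ell,(v,0)}(\det\mathbf Y)^*e^{-\|\mathbf Y\|_F^2}$. Gaussian integration by parts, written with Wirtinger derivatives, gives
$$\sum_\ell E\{X_\ell\phi_\ell\}=2\sum_{\ell,r}\gamma_rE\frac{\partial\phi_\ell}{\partial Y^*_{\ell,(u,r)}} . \tag{6}$$
Laplace's expansion states that
$$\sum_\ell\mathrm{cof}_{\ell,(v,0)}Y_{\ell,(w,r)}=\det\mathbf Y\cdot1\{(w,r)=(v,0)\}. \tag{7}$$
On the right of (6), differentiating $(\det\mathbf Y)^*$ produces (2). Differentiating the exponential produces sums (7) with $w=u\neq v$, which vanish. So the right side of (6) equals $2E\xi_{uv}(b,k)$.

For the left side, note that $\Phi_{uw}\equiv0$ for $w\notin W$. Apply Lemma 1 with $r=0$ to each $\Phi_{uw}$, $w\in W$, in the spectral representation of $X_\ell$. This gives
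$$X_\ell=\sum_{w\in W}\sum_{r=0}^s\alpha_{w,r}Y_{\ell,(w,r)}+\tilde X_\ell,\qquad E|\tilde X_\ell|^2\le CM^{-2\beta}.$$
The coefficients do not depend on $\ell$, and $\alpha_{v,0}=\Phi_{uv}(f_k)$. Since $\phi_\ell$ is bounded, (7) shows that the left side of (6) equals
$$\Phi_{uv}(f_k)\,E\{|\det\mathbf Y|^2e^{-\|\mathbf Y\|_F^2}\}+O(M^{-\beta}).$$
The map from the complex segments to $\mathbf Y$ is complex linear, and its Gram matrix is block diagonal with copies of the taper Gram matrix. Hence $\mathbf Y$, viewed as a real vector, has covariance eigenvalues in $[c,C]$. Its density is bounded below on the unit ball, so the last expectation lies in $[c,C]$.

(ii) Let $y$ be a tapered DFT of $z_w$ on one real segment, starting at time $t_0$. Let $h$ be a finitely supported real sequence that vanishes on that segment. Then
$$E\Big\{y\sum_th(t)z_{w'}(t)\Big\}=\int e^{\iota2\pi ft_0}\hat g_r(f-f_k)S_{ww'}(f)\sum_th(t)e^{-\iota2\pi ft}\,df .$$
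Insert Lemma 1. Each main term integrates to zero, because $g_{r+j}$ is supported within the segment. By the Cauchy–Schwarz inequality, the remainder is at most $CM^{-\beta}\|h\|$ in modulus.

Thus, viewing the matrices $\mathbf Y,\mathbf Y'$ of blocks $b,b'$ as real vectors, their cross-covariances $\Gamma_{ij}$ are $O(M^{-\beta})$.

As a function of $\mathbf Y$, the statistic $\xi$ is even and has bounded first and second derivatives. Let $\psi(t)=E\{\xi(\mathbf Y)\xi(\mathbf Y')^*\}$ when the cross-covariance is multiplied by $t\in[0,1]$. Price's formula [22] gives
$$\psi'(t)=\sum_{i,j}\Gamma_{ij}E\{\partial_i\xi(\mathbf Y)\,\partial_j\xi(\mathbf Y')^*\}.$$
The first derivatives of $\xi$ are odd, so $\psi'(0)=0$. A second application of the formula gives $|\psi''|\le CM^{-2\beta}$. Therefore $|\psi(1)-\psi(0)|\le CM^{-2\beta}$. $\square$

**Lemma 3.** Let $\mathcal P$ be admissible, $N\ge1$ and $x\ge2$. Put
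$$\mathcal R=C\Big(|\mathcal P|M^{-2\beta}+\frac{\sqrt{|\mathcal P|Mx}}{n}+\frac xn\Big).$$
With probability at least $1-e^{-x}$, we have $F(\mathcal P)\ge c_0\theta^2(\mathcal P)-\mathcal R$, and also $F(\mathcal P)\le\mathcal R$ if $\theta^2(\mathcal P)=0$.

*Proof.* Let $\mathbf A,\mathbf A'\in\mathbb C^{|\mathcal P|M}$ collect the two averages in (3). They have the same mean. Put $\sigma^2=\|E\mathbf A\|^2/M$.

*Mean.* By Lemma 2(ii),
$$|EF-\sigma^2|\le C|\mathcal P|M^{-2\beta}. \tag{8}$$
On $[f_k,f_{k+s+1}]$, the function $\Phi_{uv}$ is within $CM^{-\beta}$ of a polynomial of degree at most $s$. By Lagrange interpolation, that polynomial is bounded there by $C$ times its largest modulus at $f_k,\dots,f_{k+s}$. Summing over $k$ and using periodicity,
$$\theta_{uv}^2\le\frac CM\sum_k|\Phi_{uv}(f_k)|^2+CM^{-2\beta}.$$
Lemma 2(i) now gives
$$\sigma^2\ge2c_0\theta^2(\mathcal P)-C|\mathcal P|M^{-2\beta},\qquad \sigma^2\le C|\mathcal P|M^{-2\beta}\ \text{ if }\theta^2(\mathcal P)=0. \tag{9}$$

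*Fluctuations.* For two data records $\mathbf z$ and $\tilde{\mathbf z}$,
$$\|\mathbf A(\mathbf z)-\mathbf A(\tilde{\mathbf z})\|^2\le\frac CN\sum_{(u,v),b,k}\|\mathbf Y(\mathbf z-\tilde{\mathbf z})\|_F^2\le\frac CN\|\mathbf z-\tilde{\mathbf z}\|^2 .$$
The first step uses Jensen's inequality and the Lipschitz property of $\xi$. The second uses Parseval's identity in $k$ and the bounded overlap of the windows. The same bound holds for $\mathbf A'$.

We use the Maurey–Pisier inequality [23]. For a Gaussian vector with covariance at most $B\mathbf I$, a locally Lipschitz function $h$, and $x\ge2$,
$$\|h-Eh\|_{L^x}\le C\sqrt x\,\big\|\,\|\nabla h\|\,\big\|_{L^x}. \tag{10}$$
Applied to each coordinate with $x=2$, it gives $E\|\mathbf A\|^2\le M\sigma^2+C|\mathcal P|M/N$. Applied to $\|\mathbf A\|$, it then gives
$$\big\|\,\|\mathbf A\|\,\big\|_{L^x}\le\sqrt M\sigma+C\sqrt{(|\mathcal P|M+x)/N}.$$
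We also have $\|\nabla F\|\le C(\|\mathbf A\|+\|\mathbf A'\|)/(M\sqrt N)$ and $MN\ge cn$. Apply (10) to $F$, followed by Markov's inequality. With probability at least $1-e^{-x}$,
$$|F-EF|\le C\Big(\sigma\sqrt{\frac xn}+\frac{\sqrt{|\mathcal P|Mx}}n+\frac xn\Big)\le\frac{\sigma^2}2+C\,\frac{\sqrt{|\mathcal P|Mx}+x}{n}.$$
Combining this with (8) and (9) proves the lemma. $\square$

Suppose a candidate $\mathcal G$ differs from $\mathcal G^\diamond$ in $k$ row edges and $l$ column edges. Set $\mu=qk+pl$.

The sets $\mathcal G^\diamond\setminus\mathcal G$ and $\mathcal G\setminus\mathcal G^\diamond$ are both admissible. Their windows contain the true neighborhoods, and the overlap bound follows because neighborhoods are symmetric. A row edge accounts for at most $2q(d+1)$ ordered pairs, and a column edge for at most $2p(d+1)$. Hence each set has at most $2(d+1)\mu$ elements.

**Lemma 4.** Let $F$ be any statistic. Suppose that for each $\mathcal G\neq\mathcal G^\diamond$, with probability at least $1-2e^{-3\rho\mu}$,
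$$F(\mathcal G^\diamond\setminus\mathcal G)\ge c_0\theta^2(\mathcal G^\diamond\setminus\mathcal G)-\epsilon\mu,\qquad F(\mathcal G\setminus\mathcal G^\diamond)\le\epsilon\mu . \tag{11}$$
If $\epsilon<c_0\kappa^2/4$, then the tournament with $\lambda=c_0\kappa^2/2$ returns $\mathcal G^\diamond$ with probability at least $1-\delta$.

*Proof.* At most $p^{2k}q^{2l}$ candidates have given $(k,l)$, and $\rho\mu\ge k\ln(p/\delta)+l\ln(q/\delta)$. So (11) fails for some candidate with probability at most
$$2\sum_{(k,l)\ne(0,0)}\delta^{3(k+l)}\le\delta .$$

Write $\mu=\mu_++\mu_-$, where $\mu_+$ comes from true edges missing in $\mathcal G$ and $\mu_-$ from false edges. By (A4), the ordered pairs over a missing row edge contribute at least $2q\kappa^2$ to $\theta^2(\mathcal G^\diamond\setminus\mathcal G)$. Those over a missing column edge contribute at least $2p\kappa^2$. No pair is counted more than twice, so $\theta^2(\mathcal G^\diamond\setminus\mathcal G)\ge\kappa^2\mu_+$.

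Since $|\mathcal G^\diamond|-|\mathcal G|=\mu_+-\mu_-$, the margin of $\mathcal G^\diamond$ over $\mathcal G$ in (4) is at least
$$2\lambda\mu_+-2\epsilon\mu-\lambda(\mu_+-\mu_-)=(\lambda-2\epsilon)\mu>0.\qquad\square$$

**Proof of Theorem 1(i).** Apply Lemma 3 with $x=3\rho\mu$, which exceeds 2. It gives (11) with
$$\epsilon=C\big(M^{-2\beta}+\sqrt{M\rho}/n+\rho/n\big). \tag{12}$$
Take $M$ to be a large constant multiple of $\kappa^{-1/\beta}$, rounded up. If $n\ge Cn_*(\rho)$ with $C$ large enough, then $N\ge1$ and $\epsilon<c_0\kappa^2/4$. Lemma 4 applies. $\square$

**Proof of Theorem 1(ii).** Call two scalar series *coupled by $h$* if their joint PSD is
$$\begin{bmatrix}1&h\\h^*&1\end{bmatrix}.$$
Each series is white, and their edge has $\theta^2\ge\int|h|^2$. Consider a model made of disjoint coupled pairs and otherwise independent white series. It satisfies (A1) and (A2) if each $h$ is uniformly small and satisfies (A2).

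For a possibly random $h$, let $1+\chi$ be the second moment, under white noise, of the mixture likelihood ratio of $n$ samples of the pair. For real even $h$, let $\mathbf T_h$ be its $n\times n$ Toeplitz matrix. A Gaussian integral gives
$$1+\chi=E\det(\mathbf I-\mathbf T_h\mathbf T_{h'})^{-1}, \tag{13}$$
where $h'$ is an independent copy of $h$. We use three couplings, each with $\int|h|^2=2\kappa^2$.

(a) Take $h=\sqrt2\kappa e^{-\iota2\pi nf}$. It satisfies (A2) when $n\le c\kappa^{-1/\beta}$, and $n$ consecutive samples are exactly white noise. Coupling two fixed columns in every row gives a nonempty graph that cannot be distinguished from the empty one. Success therefore requires $n\ge c\kappa^{-1/\beta}$, which we now assume.

(b) Take $h=\sqrt2\kappa$. By (13), $\ln(1+\chi)\le4n\kappa^2$.

(c) Fix a smooth $\varphi\ge0$ supported in $(0,1)$ with $\int\varphi^2=2$. Let $J=\lfloor c\kappa^{-1/\beta}\rfloor$, and define on $|f|\le1/2$
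$$h=\sum_{k=1}^J\varepsilon_kh_k,\qquad h_k(f)=\kappa\,\varphi(2J|f|-k+1),$$
with independent uniform signs $\varepsilon_k$. The Hölder norm of $h$ is at most $C\kappa J^\beta\le R$.

Since $\|\mathbf T_h\|\le C\kappa$, the power series of the logarithm gives
$$-\ln\det(\mathbf I-\mathbf T_h\mathbf T_{h'})\le\boldsymbol\varepsilon^\top\mathbf H\boldsymbol\varepsilon'+Cn\kappa^4,\qquad H_{kl}=\mathrm{tr}(\mathbf T_{h_k}\mathbf T_{h_l}).$$
Each $\mathbf T_{h_k}$ is positive semidefinite. So $H_{kl}\ge0$, and row $k$ of $\mathbf H$ sums to at most $C\kappa\,\mathrm{tr}\,\mathbf T_{h_k}\le Cn\kappa^2/J$. This also bounds $\|\mathbf H\|$. Using $Ee^{\boldsymbol\varepsilon^\top\mathbf H\boldsymbol\varepsilon'}\le e^{J\|\mathbf H\|^2/2}$, we obtain
$$\ln(1+\chi)\le C\kappa^4(n+n^2/J)\le Cn^2\kappa^{4+1/\beta}. \tag{14}$$

Now choose one of the $\binom q2$ column pairs uniformly, and couple it in every row with independent copies of $h$. The resulting model satisfies (A1)–(A4), and its CIG is a KPG.

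The likelihood ratios of two different column pairs have inner product one, because each column is marginally white. The overall mixture likelihood ratio $\mathcal L$ therefore satisfies
$$E_0\mathcal L^2=1+\frac{(1+\chi)^p-1}{\binom q2}.$$
A successful estimator reports a nonempty graph with probability at most $\delta$ under white noise, and at least $1-\delta$ under the mixture. The Cauchy–Schwarz inequality gives $(1-\delta)^2\le\delta E_0\mathcal L^2$. Hence
$$(1+\chi)^p\ge1+\frac q{8\delta}\ge(q/\delta)^{1/3}.$$
The same argument applies with rows and columns exchanged, so
$$\ln(1+\chi)\ge\rho/3 . \tag{15}$$
Couplings (b) and (c) now give the second and third terms of $n_*(\rho)$. The models used with (a) and (b) satisfy (1). $\square$

## Appendix B. Proof of Theorem 2

**(i)** Let $W$ be a window for $(u,v)$ that contains the CIG neighbors of $u$. Let $\mathbf x$ collect $z_w(t)$ for $w\in W$ and $0\le t\le3L+1$. Its dimension is $m\le m_0=\Delta(3L+2)$. Denote its density by $\mathsf p$ and its precision matrix by $\mathbf P$.

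Put $t_1=L$ and $t_2=2L+1$. For $t\in\{t_1,t_2\}$, the variable
$$e_u(t)=\sum_{w,\tau}[\boldsymbol\Phi_\tau]_{uw}z_w(t-\tau)$$
is a linear function of $\mathbf x$. By (5), it has the same covariances with $\mathbf x$ as $[\mathbf P\mathbf x]_{(u,t)}$, so the two are equal. Therefore
$$P_{(u,t),(w,t')}=[\boldsymbol\Phi_{t-t'}]_{uw},\qquad t\in\{t_1,t_2\}.$$

For $|\tau|\le L$, differentiate $\mathsf p$ at the origin in the four coordinates $(u,t_1)$, $(v,t_1-\tau)$, $(u,t_2)$ and $(v,t_2-\tau)$. The result is $\mathsf p(0)$ times a sum over the three pairings:
$$[\boldsymbol\Phi_\tau]_{uv}^2+[\boldsymbol\Phi_{\tau-L-1}]_{uv}[\boldsymbol\Phi_{\tau+L+1}]_{uv}+[\boldsymbol\Phi_{L+1}]_{uu}P_{(v,t_1-\tau),(v,t_2-\tau)} .$$
The last two terms vanish, since each contains a lag beyond $L$. Sum over $\tau$, and put
$$\Pi(\boldsymbol\omega)=\sum_{|\tau|\le L}\omega_{u,t_1}\,\omega_{v,t_1-\tau}\,\omega_{u,t_2}\,\omega_{v,t_2-\tau}.$$
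Fourier inversion then gives
$$\mathsf p(0)\,\theta_{uv}^2=(2\pi)^{-m}\int\Pi(\boldsymbol\omega)\,E\cos(\boldsymbol\omega^\top\mathbf x)\,d\boldsymbol\omega .$$
Here $\mathsf p(0)\ge c_0:=(2\pi B)^{-m_0/2}$.

For $T\ge1$, define
$$\psi_{uv}=(2\pi)^{-m}\int_{\|\boldsymbol\omega\|\le T}\Pi(\boldsymbol\omega)\cos(\boldsymbol\omega^\top\mathbf x)\,d\boldsymbol\omega,\qquad F(\mathcal P)=\sum_{(u,v)\in\mathcal P}\psi_{uv}.$$
The characteristic function of $\mathbf x$ is at most $e^{-\|\boldsymbol\omega\|^2/(2B)}$, so
$$|E\psi_{uv}-\mathsf p(0)\theta_{uv}^2|\le Ce^{-T^2/(4B)} .$$
Each $\psi_{uv}$ is $CT^{m_0+5}$-Lipschitz. For admissible $\mathcal P$, bounded overlap makes $F(\mathcal P)$ Lipschitz with constant $CT^{m_0+5}\sqrt{|\mathcal P|}$.

Apply (10) and Markov's inequality with $x=3\rho\mu$. This gives (11) with
$$\epsilon=C\big(e^{-T^2/(4B)}+T^{m_0+5}\sqrt\rho\big).$$
Take $T^2=C\ln(1/\kappa)$ and apply Lemma 4.

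**(ii)** It suffices to treat $n=L+1$. For $\mathbf x,\mathbf y\in\mathbb R^n$, extended by zero, let $\mathbf c_{xy}\in\mathbb R^{2L+1}$ have entries $\sum_tx(t+\tau)y(t)$ for $|\tau|\le L$. These are all the lags that can be nonzero. Parseval's identity therefore gives $\|\mathbf c_{xy}\|^2=\mathbf c_{xx}^\top\mathbf c_{yy}$.

It follows that the two vectors
$$\mathbf v_0=(\mathbf c_{xx}+\mathbf c_{yy},\ \mathbf 0),\qquad \mathbf v_1=(\mathbf c_{xx}-\mathbf c_{yy},\ 2\mathbf c_{xy})$$
have equal norms.

Let $\mathbf a=(\mathbf a_1,\mathbf a_2)$ be uniform on the unit sphere of $\mathbb R^{4L+2}$. For $j=0,1$ and small $\alpha>0$, consider the quadratic form
$$\|\mathbf x\|^2+\|\mathbf y\|^2+\alpha\,\mathbf a^\top\mathbf v_j(\mathbf x,\mathbf y).$$
It defines a positive definite block Toeplitz covariance for $n$ samples of a bivariate series. For every $(\mathbf x,\mathbf y)$, the variables $\mathbf a^\top\mathbf v_0$ and $\mathbf a^\top\mathbf v_1$ have the same law. The two Gaussian mixtures thus have the same characteristic function, and so they are equal.

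Extend each covariance to a stationary autoregression of order $L$ by the Yule–Walker equations. For $j=0$, the two components are independent.

For $j=1$, the autoregressive coefficients equal the autocovariances at lags $1,\dots,L$, up to $O(\alpha^2)$. The innovation covariance equals the lag-zero covariance to the same order. Hence $\theta\ge\alpha\|\mathbf a_2\|-C\alpha^2$. In both cases $\boldsymbol\Phi=\mathbf I+O(\alpha)$.

Choose $a_0>0$ with $P(\|\mathbf a_2\|<2a_0)\le0.1$, and set $\alpha=\sqrt2\kappa/a_0$. For small $\kappa_0$, (A1) holds, and under $j=1$ we have $\theta^2\ge2\kappa^2$ with probability at least $0.9$.

Place independent draws of this pair in the first two columns of every row, with white noise elsewhere. Under $j=0$, both graphs are empty. Under $j=1$, Markov's inequality shows that with probability at least $0.8$, at least half the rows have $\theta^2\ge2\kappa^2$. On that event (A4) holds and the column graph is nonempty.

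The data have the same law under both priors. Let $P_\emptyset$ be the probability that an estimator reports an empty column graph. Its worst-case error is then at least $\max\{1-P_\emptyset,\ P_\emptyset-0.2\}\ge0.4$.

**(iii)** Use the coupling $h=\pm\sqrt2\kappa$ with a uniform sign. The first inequality in (14), with $J=1$, gives $\ln(1+\chi)\le Cn^2\kappa^4$. Now apply (15). $\square$

## Appendix C. Proof of Theorem 3

**(i)** For Rule 1, the set $\mathcal P_{jj'}$ is admissible whenever $J$ or $J'$ is the true closed neighborhood of $j$. It has at most $(d+1)p$ elements, and $\theta^2(\mathcal P_{jj'})=p\,\kappa_c^2(j,j')$.

Apply Lemma 3 to all these sets with $x=C\ln(q/\delta)$. By the union bound, its conclusions hold together with probability at least $1-\delta$. Let $\lambda$ be the value of $\mathcal R$ at $|\mathcal P|=(d+1)p$.

For a non-edge, taking $J'$ to be the true neighborhood shows that the max–min is at most $\lambda$. For an edge, taking $J$ to be the true neighborhood shows that it is at least $c_0p\kappa^2-\lambda$. The ratio $\lambda/p$ has the form (12), with $\ln(q/\delta)/p$ in place of $\rho$. The stated sample size therefore gives $2\lambda<c_0p\kappa^2$.

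The column constructions in the proof of Theorem 1(ii) all have an empty row graph, so they give the matching lower bound.

For Rule 2, argue in the same way with $|\mathcal P|=1$ and $x=C\ln(pq/\delta)$. The rule accepts no pair with $\theta_{uv}=0$, and it accepts every pair with $\theta_{uv}^2\ge\kappa^2/(d+1)$. By (A3) and (A4), every row edge and every column edge has such a pair.

**(ii)** Write $p=q=2m$. For $e=(i,j)\in[m]^2$, let $X_e$ be the record at node $(i,j)$, and let $X'_e$ be the record at node $(m+i,m+j)$.

Draw independent uniform permutations $\pi=(\pi_1,\pi_2)$ of $[m]$, acting on $[m]^2$ coordinatewise. Couple $X_e$ with $X'_{\pi e}$ for each $e$, using independent copies of coupling (c). Both graphs are then perfect matchings, and (A1)–(A4) hold. The CIG of this model is a proper subgraph of its KPG.

Let $1+\Lambda$ be the mixture likelihood ratio of one pair. Under white noise, $\Lambda$ integrates to zero in each argument, and $E_0\Lambda^2=\chi$. The overall likelihood ratio is $\sum_{H\subseteq[m]^2}\mathcal L_H$, where
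$$\mathcal L_H=E_\pi\prod_{e\in H}\Lambda(X_e,X'_{\pi e}).$$
The $\mathcal L_H$ are mutually orthogonal. Those with $|H|>D$ are orthogonal to every polynomial of degree at most $D$, since each monomial omits some $X_e$ with $e\in H$.

In $E_0\mathcal L_H^2$, the term for $(\pi,\pi')$ vanishes unless $\pi H=\pi'H$. In that case it is at most $\chi^{|H|}$, by the Cauchy–Schwarz inequality. Therefore
$$E_0\mathcal L_H^2\le\frac{\chi^{|H|}}{|\mathrm{orbit}(H)|}.$$
Every orbit of $k$-element sets has a representative inside $[k]^2$. There are thus at most $\binom{k^2}k\le(3k)^k$ such orbits.

By (14), $D\chi\le C\eta$ when $\eta$ is small. Consequently
$$\sum_{1\le|H|\le D}E_0\mathcal L_H^2\le\sum_{k=1}^D(3D\chi)^k\le C\eta .$$
Finally,
$$E_1Q-E_0Q=E_0\Big\{(Q-E_0Q)\sum_{1\le|H|\le D}\mathcal L_H\Big\},$$
and the Cauchy–Schwarz inequality completes the proof. $\square$
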